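\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Selecting the Order of a Hidden Markov Model\\ Without an Upper Bound Requires a $\log n$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of states of a hidden Markov model (HMM) is commonly chosen by maximizing the log-likelihood minus a penalty $w_n$ per free parameter. How small can $w_n$ be when no upper bound on the number of states is known? For Markov chains, every positive multiple of $\log n$ gives a strongly consistent estimator. For compact location mixtures, it is enough to grow faster than $\log\log n$. The question has been open for HMMs, and we show that their minimal penalty is of order $\log n$. There is a critical constant $c_\star\in(0,1/2]$ such that $w_n=c\log n$ is strongly consistent for $c>c_\star$ and inconsistent for $c<c_\star$. Every penalty $w_n=o(\log n)$ fails on every nondegenerate source, and selects polynomially many states. The results cover finite alphabets and compact exponential families, with no lower bound on the transition probabilities. The cause is that a $k$-state HMM overfits by order $k^2\log n$ once $k$ exceeds a multiple of $\log^2n$, so that the classical universal-coding bound is tight up to a constant. We prove this by building a disordered pinning model, tuned to its critical point, inside the hidden chain.
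\end{abstract}

\section{Introduction}

Anyone who fits a hidden Markov model (HMM) has to decide how many hidden states it should have. The states may stand for regimes of a market or segments of a genome, and their number, the \emph{order}, is seldom known. The usual rule maximizes the log-likelihood of the $n$ observations minus a penalty $w_n$ per free parameter. The Bayesian Information Criterion (BIC) takes $w_n=\frac12\log n$ \cite{schwarz}, and the Hannan--Quinn criterion takes a multiple of $\log\log n$ \cite{hq}. A smaller penalty detects weak states sooner. One therefore wants the smallest penalty that still finds the true order, without having to supply an upper bound on it.

Csisz\'ar and Shields \cite{cs} raised this question for Markov chains. As van Handel \cite{vh} frames it, the issue is whether a $\log n$ penalty is the price of having no bound on the order. For the two simplest relatives of the HMM, BIC is far from minimal. Every positive multiple of $\log n$ works for Markov chains \cite{csiszar}, and every $w_n=o(n)$ that grows faster than $\log\log n$ works for compact location mixtures \cite{gvh}. Both \cite{vh} and \cite{gvh} name the HMM as the case they could not reach.

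For HMMs, the known bounds are far apart. Universal coding shows that a $k$-state model overfits the log-likelihood by at most $O(k^2\log n)$ \cite{liu,gb,cgg}. In the other direction, the overfit is known to diverge \cite{gk}, and the law of the iterated logarithm gives fluctuations of order $\log\log n$. Coding bounds have been regarded as far from tight \cite{gvh}, since they pay for describing every model in the class, while only models close to the truth can fit the data.

We show that for HMMs the coding bound has the right order. A polylogarithmic number of extra states makes the likelihood depend on order $\log n$ digits of each of order $k^2$ transition probabilities, while the model stays close to the truth. Our contributions are:
\begin{itemize}
\item We prove that the overfit is of order $k^2\log n$ for $C\log^2n\le k\le n^c$, on every nondegenerate source (Theorem~\ref{thm:overfit}).
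\item We determine the order of the minimal penalty. Consistency has a threshold at $w_n=c_\star\log n$ with $0<c_\star\le1/2$, so BIC is within a constant factor of the threshold (Theorem~\ref{thm:penalty}).
\item For coin flips, we show that the overfit is of order $k^2\log(n/k^2)$ almost up to $k=\sqrt n$. On such data, every penalty $w_n=o(\log n)$ selects at least $n^{1/2-o(1)}$ states (Theorem~\ref{thm:coin}).
\end{itemize}

\section{Background}\label{sec:background}

Let $\G$ be a family of emission densities of one of the following two types.
\begin{itemize}
\item[(F)] $\G$ consists of all distributions on a finite alphabet with $d+1\ge2$ letters.
\item[(E)] $\G=\{\exp(\langle\phi,\mathsf T(x)\rangle-\psi(\phi)):\phi\in\Phi\}$ is a minimal exponential family. Here $\Phi\subset\mathbb R^d$ is compact, has nonempty interior, and lies in the interior of the natural parameter space.
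\end{itemize}
A $k$-state HMM has an initial law $\nu$, a stochastic $k\times k$ matrix $Q$, and emissions $g_1,\dots,g_k\in\G$. Its density is
\[
p(x_1^n)=\sum_{z_1,\dots,z_n}\nu_{z_1}\prod_{t<n}Q_{z_tz_{t+1}}\prod_{t\le n}g_{z_t}(x_t).
\]
We write $\hat p_k(x_1^n)$ for the supremum over all such models, and $D_k=k(k-1)+kd$ for their dimension. A \emph{source} is a stationary HMM with emissions in $\G$ whose hidden chain is irreducible and aperiodic. It has state set $\Z$, parameters $\nu^*,Q^*,g_z^*$, law $P^*$ and density $p^*$. Its \emph{order} $k^*$ is the least number of states of a stationary HMM with law $P^*$. The data $X_1,X_2,\dots$ are drawn from $P^*$.

Logarithms are natural. The positive constants $c,C$ may change from line to line. They may depend on $\G$ and the source unless they are called absolute.

\subsection{Penalized Order Estimation}

Given penalties $w_n>0$, define the log-likelihood ratio and the order estimator by
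\[
\Lambda_k(n)=\log\frac{\hat p_k(X_1^n)}{p^*(X_1^n)},\qquad
\hat k_n=\min\operatorname*{arg\,max}_{k\ge1}\{\Lambda_k(n)-D_kw_n\}.
\]
The estimator does not depend on $p^*$. It is \emph{strongly consistent} if $\hat k_n\to k^*$ almost surely for every source.

Strongly consistent HMM order estimators were given by Finesso \cite{finesso}, Kieffer \cite{kieffer}, and Liu and Narayan \cite{liu}. Gassiat and Boucheron \cite{gb} need no bound on the order, but use a total penalty of order $k^3\log n$. Poisson and Gaussian emissions are treated in \cite{cgg}. A separate line of work uses Bayesian, least-squares or spectral estimators \cite{gr,lehericy}. A recent preprint proves consistency of BIC over a fixed finite list of models under regularity conditions \cite{ghmm}. None of these works shows that a logarithmic penalty is necessary.

\subsection{The Coding Bound}

If the hidden path were observed, a Dirichlet mixture would compete with the best $k$-state model. Summing over paths preserves this comparison. This gives part (a) of the next lemma, and part (b) rules out underestimation. Both arguments are classical \cite{finesso,liu,gb}.

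\begin{lemma}[Coding bound and small orders]\label{lem:coding}
Almost surely, for all large $n$:
\begin{itemize}
\item[(a)] $\Lambda_k(n)\le\frac{k^2}2\big[1+\log(1+2n/k^2)\big]+Ck\log n$ for every $k\ge1$;
\item[(b)] $\Lambda_k(n)\le-cn$ for every $k<k^*$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:coding}.\end{proof}

\section{Analysis of the Overfitted Likelihood}\label{sec:analysis}

We view an overfitted HMM as a gambler who bets against the source at hidden random times. The argument has three stages. We first choose the betting times so that two almost identical bets give almost uncorrelated outcomes. We then fit $\exp(ck^2\log n)$ such gamblers into the class of $k$-state HMMs, and show that the luckiest one multiplies its capital by a fixed power of that number. Finally, we translate this into a statement about penalties.

\subsection{Basic assumptions}

The lower bound needs a source against which one can bet. The upper bounds do not use this assumption.

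\begin{assumption}[Nondegenerate source]\label{ass}
In case (F), $X_1$ is not almost surely constant. In case (E), the emission parameters of the source lie in the interior of $\Phi$.
\end{assumption}

\subsection{A critical betting schedule}\label{sec:schedule}

Fix a small $\eps>0$, put $a=(1+\eps)/2$, and let $N=2^J$ satisfy $N^\eps\ge2$.

\begin{definition}[Schedule]
Keep $J$ bits, indexed by $0,\dots,J-1$. Initially they are independent, and each equals one with probability $2^{-a}$. After time $t$, draw an independent integer $H_t\ge0$ with $\P(H_t\ge j)=2^{-j}$, and redraw all bits of index at most $H_t$ from the initial law. The \emph{schedule} $\tau$ is the set of times at which all bits equal one.
\end{definition}

The schedule needs little memory. Call the index of the highest zero bit the \emph{level}, with the extra value ``active'' when there is no zero. A redraw either leaves the highest zero untouched or refreshes every bit up to and including it. Hence the level is a stationary Markov chain on $J+1$ states, and $\tau$ is a stationary renewal process. Put
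\[
\pi=\P(t\in\tau)=N^{-a},\quad u(t)=\P(1+t\in\tau\mid1\in\tau),\quad
\Omega=\sum_{t=1}^Nu(t)^2,\quad \sigma^2=\frac{1-N^{-\eps}}{\Omega}.
\]

Let $Y,Y_1,Y_2,\dots$ be i.i.d., and let $U=U(Y)\ge-1$ have mean zero. The gambler's \emph{capital} after $t$ rounds is
\begin{equation}\label{eq:capital}
L_U(t)=\E_\tau\prod_{i\in\tau,\ i\le t}\big(1+U(Y_i)\big)=\sum_{I\subset\{1,\dots,t\}}\P(I\subset\tau)\prod_{i\in I}U(Y_i).
\end{equation}
This is the partition function of a disordered pinning model \cite{dhv,giacomin}. The variance $\sigma^2$ lies just below the value at which its second moment begins to explode.

\begin{definition}[Critical and separated functions]
A function $U\ge-1$ is \emph{critical} if $\E U=0$, $\E U^2=\sigma^2$ and $|\E U^3|\le\eps^{1/4}\sigma^2$. Two critical functions are \emph{separated} if $0\le\E UU'\le(1-N^{-\eps/2})\sigma^2$.
\end{definition}

Separated functions can be polynomially close to each other. Their capitals after $N$ rounds are nevertheless nearly uncorrelated.

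\begin{lemma}[Moments at criticality]\label{lem:moments}
There is an absolute $\eps_0\in(0,1/10]$ such that the following holds for $\eps\le\eps_0$. We have $\sigma^2\asymp\eps$, with absolute constants. For critical $U,U'$ and every integer $R\ge1$:
\begin{itemize}
\item[(a)] $\Var L_U(N)\ge\sigma^2/16$ and $\E L_U(N)^3\le2$;
\item[(b)] $\E L_U(RN)^2\le e^{2R}$;
\item[(c)] $\E L_U(RN)L_{U'}(RN)\le\exp(2RN^{-\eps/2})$ if $U$ and $U'$ are separated.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:moments}.\end{proof}

\paragraph{Proof idea.} The variance of $L_U(N)$ comes from sets $I$ in \eqref{eq:capital} with about $N^\eps$ elements. The correlation between $U$ and $U'$ is therefore raised to about that power. The third moment shows that this variance does not come from rare events. We bound it by grouping the meetings of three schedules into runs, as Caravenna, Sun and Zygouras do for directed polymers \cite{csz}.

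\begin{lemma}[The luckiest gambler]\label{lem:lucky}
Fix $\eps\le\eps_0$. There is $c=c(\eps)>0$ such that the following holds for large $n$. Suppose that $RN\le n$, $R\ge\log^4n$ and $N^{\eps/2}\ge\log^3n$. Let $\U$ be a finite set of at least $e^{2R}$ pairwise separated critical functions. Then
\[
\P\Big(\max_{U\in\U}\log L_U(RN)\ge cR\Big)\ge1-n^{-4}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lucky}.\end{proof}

\paragraph{Proof idea.} A second-moment argument shows that some gambler wins with probability at least $e^{-o(R)}$. A gambler can sit out a block of $N$ rounds at polynomial cost, so a win survives the alteration of a few blocks. Concentration of measure then makes winning typical. This way of strengthening a second-moment bound goes back to Frieze \cite{frieze}.

\subsection{The size of the likelihood ratio}\label{sec:size}

To run the gambler inside an HMM, fix functions $h_0,h_1\ge0$ such that every product $g_z^*h_j$ is a positive multiple of a density in $\G$. Fix integers $r,b\ge1$. Choose a gap $\Gamma=\lceil C\log n\rceil$ such that
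\begin{equation}\label{eq:gap}
0<\big((Q^*)^\Gamma\big)_{zz'}\le(1+n^{-2})\,\nu^*_{z'}\qquad\text{for all }z,z'.
\end{equation}
Cut the sample into \emph{slots} of length $m=\Gamma+2br$, one for each round. Let $Y_t=(Y_t^1,\dots,Y_t^{2b})$ consist of the letters at positions $\Gamma+r,\Gamma+2r,\dots,\Gamma+2br$ of slot $t$. We call $U$ a \emph{bet} if $\E U(Y_1)=0$ and
\begin{equation}\label{eq:bet}
1+U(Y)=\sum_{\omega\in\{0,1\}^{2b}}v_\omega\prod_{i=1}^{2b}h_{\omega_i}(Y^i)\qquad\text{for some weights }v_\omega\ge0.
\end{equation}
The capital is again defined by \eqref{eq:capital}.

\begin{lemma}[Reduction to a gambler]\label{lem:realize}
Let $R=\lfloor n/(mN)\rfloor\ge1$ and $k\ge|\Z|\,(4r2^b+(J+1)m)$. Then every bet satisfies
\[
\Lambda_k(n)\ge\log L_U(RN)-\log(32N^4).
\]
Moreover, the law of $(Y_1,\dots,Y_{RN})$ is at most twice the product of its marginals.
\end{lemma}
\begin{proof}See Appendix~\ref{app:realize}.\end{proof}

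\paragraph{Proof idea.} The hidden chain stores a prefix of $\omega$ while it emits the first $b$ letters of $Y_t$, and a suffix while it emits the last $b$. All $4^b$ weights then sit on transitions between $O(2^b)$ states. The schedule has only one active level, so its states are added to these and do not multiply them.

\begin{theorem}[The coding bound is tight]\label{thm:overfit}
Under Assumption~\ref{ass}, there are $c,C>0$ such that, almost surely for all large $n$,
\[
c\,k^2\log n\le\Lambda_k(n)\le k^2\log n\qquad\text{for all }k\text{ with }C\log^2n\le k\le n^c.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:overfit}.\end{proof}

\paragraph{Proof idea.} A bet has order $k^2$ free weights, and a grid of polynomially small mesh gives $\exp(ck^2\log n)$ separated bets. Lemma~\ref{lem:lucky} then applies with $R\asymp k^2\log n$.

\subsection{From likelihood ratios to order estimators}

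For consistency, the coding bound handles all orders above a constant. It does not handle the orders just above $k^*$, where the extra penalty is only $(D_k-D_{k^*})w_n$. These need a separate estimate.

\begin{lemma}[Fixed orders]\label{lem:fixed}
For every source and every fixed $k$, almost surely $\Lambda_k(n)\le C_k\log\log n$ for all large $n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\paragraph{Proof idea.} Given the data, the hidden chain of a fitted model has at most $k$ relevant time scales. Between two consecutive scales, its paths follow a few rapidly mixing lanes and seldom change lane. On each of polylogarithmically many cells of parameters, the log-likelihood is then close to a polynomial of polylogarithmic degree. It follows that polylogarithmically many models dominate all the others.

\begin{theorem}[The minimal penalty]\label{thm:penalty}
For each family $\G$ of type (F) or (E), there is a constant $c_\star\in(0,1/2]$ such that the following hold for every positive sequence $w_n=o(n)$.
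\begin{itemize}
\item[(i)] If $\liminf w_n/\log n>c_\star$, then $\hat k_n$ is strongly consistent.
\item[(ii)] If $\limsup w_n/\log n<c_\star$, then $\hat k_n$ is not strongly consistent.
\item[(iii)] For every source satisfying Assumption~\ref{ass}, there is $c>0$ such that, almost surely, $\hat k_n\ge n^c$ for all large $n$ with $w_n\le c\log n$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

\begin{remark}
With a fixed upper bound on the order, Lemmas~\ref{lem:coding}(b) and \ref{lem:fixed} show that every $w_n=o(n)$ with $w_n/\log\log n\to\infty$ is consistent. The factor $\log n$ is thus the price of removing the bound. A cutoff that grows like $\log^3n$ does not lower this price, because Theorem~\ref{thm:overfit} already applies below it.
\end{remark}

\section{Two Case Studies}

\subsection{Coin flips}

In case (F), let the source be i.i.d.\ and uniform on two of the letters. Here every mean-zero function $U\ge-1$ is a bet, and the range of orders can be extended.

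\begin{theorem}[Overfitting a fair coin]\label{thm:coin}
There are absolute constants $c,C>0$ such that, for a fair coin and almost surely for all large $n$,
\[
c\,k^2\log\frac n{k^2}\le\Lambda_k(n)\le k^2\log\frac n{k^2}\qquad\text{for all }k\text{ with }C\log^2n\le k\le\frac{\sqrt n}{\log^Cn}.
\]
If $w_n=o(\log n)$, then $\hat k_n\ge n^{1/2-o(1)}$ almost surely.
\end{theorem}
\begin{proof}See Appendices~\ref{app:overfit} and \ref{app:penalty}.\end{proof}

This also constrains penalties that are not proportional to $D_k$. Since $\Lambda_1(n)=O(\log n)$, every strongly consistent penalty $\mathrm{pen}(n,k)$ must eventually satisfy
\[
\mathrm{pen}(n,k)-\mathrm{pen}(n,1)\ge c\,k^2\log(n/k^2)
\]
throughout the range above.

\subsection{Gaussian and Poisson emissions}

Case (E) includes Poisson emissions with rates in a compact interval of $(0,\infty)$. It also includes Gaussian emissions with bounded means and with covariance eigenvalues bounded above and away from zero.

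Consider standard Gaussian noise, fitted with unit-variance emissions whose means lie in $[-1,1]$. If we fit mixtures, the penalty $w_n=\sqrt{\log n}$ eventually selects one component \cite{gvh}. If we fit HMMs, Theorem~\ref{thm:penalty}(iii) shows that the same penalty per parameter selects at least $n^c$ states. The models built in the proof use only two distinct means, so all of their fitted parameters are transition probabilities.

\section{Conclusion}

Without an upper bound on the order, the smallest strongly consistent penalty per parameter for HMMs is of order $\log n$. The smaller penalties that work for Markov chains and for mixtures fail for HMMs, on every nondegenerate source.

We have not determined $c_\star$ or the behavior at $w_n=c_\star\log n$. The lower bound on $c_\star$ that the proof gives is very small. The results concern the global maximum of the likelihood as $n\to\infty$, and make no claim about the local maxima found by EM at practical sample sizes. In case (E) we also assume a compact parameter set.

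\begin{thebibliography}{99}\small
\bibitem{ghmm} Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
\bibitem{blackwell} D. Blackwell. Finite non-homogeneous chains. \emph{Ann. Math.}, 1945.
\bibitem{bv} J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. \emph{FOCS}, 2010.
\bibitem{csz} F. Caravenna, R. Sun and N. Zygouras. On the moments of the $(2+1)$-dimensional directed polymer and stochastic heat equation in the critical window. \emph{Comm. Math. Phys.}, 2019.
\bibitem{cgg} A. Chambaz, A. Garivier and E. Gassiat. A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. \emph{J. Statist. Plann. Inference}, 2009.
\bibitem{csiszar} I. Csisz\'ar. Large-scale typicality of Markov sample paths and consistency of MDL order estimators. \emph{IEEE Trans. Inform. Theory}, 2002.
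\bibitem{cs} I. Csisz\'ar and P. Shields. The consistency of the BIC Markov order estimator. \emph{Ann. Statist.}, 2000.
\bibitem{dmpw} L. Davisson, R. McEliece, M. Pursley and M. Wallace. Efficient universal noiseless source codes. \emph{IEEE Trans. Inform. Theory}, 1981.
\bibitem{dhv} B. Derrida, V. Hakim and J. Vannimenus. Effect of disorder on two-dimensional wetting. \emph{J. Stat. Phys.}, 1992.
\bibitem{finesso} L. Finesso. \emph{Consistent estimation of the order for Markov and hidden Markov chains}. PhD thesis, University of Maryland, 1990.
\bibitem{frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 1990.
\bibitem{gb} E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. \emph{IEEE Trans. Inform. Theory}, 2003.
\bibitem{gk} E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. \emph{ESAIM Probab. Stat.}, 2000.
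\bibitem{gr} E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli}, 2014.
\bibitem{gvh} E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{giacomin} G. Giacomin. \emph{Random Polymer Models}. Imperial College Press, 2007.
\bibitem{gs} M. Goldstein and W. Schlag. H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions. \emph{Ann. Math.}, 2001.
\bibitem{hq} E. Hannan and B. Quinn. The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. B}, 1979.
\bibitem{kieffer} J. Kieffer. Strongly consistent code-based identification and order estimation for constrained finite-state model classes. \emph{IEEE Trans. Inform. Theory}, 1993.
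\bibitem{lehericy} L. Leh\'ericy. Consistent order estimation for nonparametric hidden Markov models. \emph{Bernoulli}, 2019.
\bibitem{liu} C.-C. Liu and P. Narayan. Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. \emph{IEEE Trans. Inform. Theory}, 1994.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{schwarz} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.}, 1978.
\bibitem{vh} R. van Handel. On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields}, 2011.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Coding Bound and Small Orders}\label{app:coding}

We first record a discretization, for fixed $k$. For $\theta=(Q,g_1,\dots,g_k)$ put
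\[
M_\theta(s,t)=\prod_{i=s+1}^{t}\big[\diag(g_1(X_i),\dots,g_k(X_i))\,Q\big].
\]
With $\|\cdot\|$ the largest row sum, $\hat p_k(X_1^t)=\sup_\theta\|M_\theta(0,t)\|$. Let $\Theta_n$ consist of the parameters whose transition probabilities are positive multiples of $1/n$. In case (F), we require the same of the emission probabilities. In case (E), we take the emission parameters from an $n^{-2}$-net of $\Phi$. Then $|\Theta_n|\le n^C$.

For a probability vector $y$ of length $l$, some grid vector is at least $(1-l/n)y$: take the numerators $\lfloor(n-l)y_i\rfloor+1$ and distribute the remainder. In case (E), exponential tails give $\max_{t\le n}|\mathsf T(X_t)|\le C\log n$ except with probability $n^{-2}$. So, except with probability $n^{-2}$, for all $t\le n$ and $\theta\in\Theta_n$,
\begin{equation}\label{eq:grid}
n^{-C}\le M_\theta(t-1,t)_{ij}\le n^C,\qquad \hat p_k(X_1^t)\le C\max_{\theta'\in\Theta_n}\|M_{\theta'}(0,t)\|.
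\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:coding}]
(a) For a sequence of length $m$ over $l\ge2$ symbols, the maximal i.i.d.\ likelihood exceeds the Dirichlet$(\frac12,\dots,\frac12)$ mixture by a factor of at most $\prod_{t=0}^{m-1}(t+l/2)/(t+1/2)$ \cite{dmpw}. With $\beta=(l-1)/2$, convexity bounds the logarithm of this factor by
\[
\int_0^m\log(1+\beta/y)\,dy\le\beta\,[1+\log(1+m/\beta)].
\]
Put this prior on each row of $Q$. By concavity in $m$, the total logarithmic loss along any hidden path is at most $\frac{k^2}2[1+\log(1+2n/k^2)]$.

A uniform initial state costs $\log k$, and each emission law costs $C\log n$. In case (F) this is the same bound. In case (E), use the uniform prior on a neighborhood of $\Phi$, and apply Jensen's inequality on the ball of radius $n^{-1/2}$ around the parameter. Summing over hidden paths gives a probability density $\bar p_k$ for which $\log(\hat p_k/\bar p_k)$ obeys the stated bound. Since $P^*(\bar p_k>k^2n^2p^*)\le(kn)^{-2}$, Borel--Cantelli completes the proof.

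(b) Let $k<k^*$. On the compact set of pairs $(\nu,\theta)$, consider the continuous functions $\|\nu Q-\nu\|_1$ and $|P_{\nu,\theta}(A)-P^*(A)|$, where $A$ ranges over cylinder events. They have no common zero. Hence finitely many of them have maximum at least $3\eta>0$ everywhere.

Let $\mathcal T_n$ be the set of samples in which the sliding frequency of each of these finitely many events is within $\eta$ of $P^*(A)$. By ergodicity, $X_1^n\in\mathcal T_n$ eventually. Under any $k$-state model, let $\hat\nu$ be the empirical law of the hidden states. Apply Azuma's inequality along each residue class of starting times modulo the length of the cylinders. Except with probability $e^{-cn}$, we get $\|\hat\nu Q-\hat\nu\|_1\le\eta$, and each sliding frequency is within $\eta$ of $P_{\hat\nu,\theta}(A)$. This is incompatible with $\mathcal T_n$, which therefore has probability at most $e^{-cn}$ under every $k$-state model. Thus
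\[
P^*\big(\mathcal T_n,\ \|M_\theta(0,n)\|>e^{-cn/2}p^*(X_1^n)\big)\le ke^{-cn/2}.
\]
A union bound over $\Theta_n$, \eqref{eq:grid} and Borel--Cantelli give the claim.
\end{proof}

\subsection{Moments at Criticality}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
All constants in this proof are absolute.

\emph{The renewal function.} Write $H_i=\lfloor\log_2(1/V_i)\rfloor$ with $V_i$ uniform on $[0,1]$, and let $V=\min_{i\le t}V_i$. The number of bits redrawn during $t$ steps is $\min(J,1+\max_{i\le t}H_i)$. Hence $u$ is nonincreasing, and
\[
\E(V/2)^a\le u(t)\le N^{-a}+\E V^a.
\]
Since $\P(V\ge1/(2t))\ge1/2$ and $\E V\le1/t$,
\begin{equation}\label{eq:u}
t^{-a}/8\le u(t)\le2t^{-a}\qquad(1\le t\le N).
\end{equation}
As $2a=1+\eps$ and $N^\eps\ge2$, it follows that $\Omega\asymp1/\eps$ and $\sigma^2\asymp\eps$. We take $\eps_0$ small enough that $\sigma^2\le1/8$.

For $I=\{t_0<\dots<t_j\}$ we have $\P(I\subset\tau)=\pi\prod_iu(t_i-t_{i-1})$. Also $N\pi^2=N^{-\eps}$. With $\kappa=\E UU'$, the expansion \eqref{eq:capital} gives
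\begin{equation}\label{eq:cov}
\E L_U(t)L_{U'}(t)=1+\sum_{\emptyset\ne I\subset\{1,\dots,t\}}\P(I\subset\tau)^2\kappa^{|I|}.
\end{equation}

\emph{Parts (b) and (c).} Put $\zeta=1$ in (b), where $U'=U$, and $\zeta=N^{-\eps/2}$ in (c). In both cases $0\le\kappa\le\sigma^2$ and $\kappa\Omega\le1-N^{-\eps}/\zeta$. Therefore
\[
\kappa\sum_{t\ge1}u(t)^2e^{-\zeta t/N}\le\kappa\Omega+\sigma^2u(N)^2\frac N\zeta\le1-\frac{N^{-\eps}}{2\zeta}.
\]
In \eqref{eq:cov} with $t=RN$, multiply each term by $e^{\zeta R-\zeta(t_j-t_0)/N}\ge1$ and sum the geometric series. The result is at most
\[
1+RN\pi^2\sigma^2e^{\zeta R}\cdot2\zeta N^\eps\le1+\zeta Re^{\zeta R}\le e^{2\zeta R}.
\]

\emph{The variance.} The law $u(t)^2/\Omega$ on $\{1,\dots,N\}$ has mean at most $C\eps N^{1-\eps}$. For small $\eps$, a sum of $j\le N^\eps$ independent draws from it is thus at most $N/2$ with probability at least $1/2$. Restricting \eqref{eq:cov} to $t_0\le N/2$ gives
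\[
\Var L_U(N)\ge\frac N2\pi^2\sigma^2\sum_{0\le j\le N^\eps}\frac{(1-N^{-\eps})^j}2\ge\frac{\sigma^2}{16}.
\]

\emph{The third moment.} Let $\mu=|\E U^3|$. For $0\le y\le N$ let $G(y)=\sum_{j\ge0}(\sigma^2u^2)^{*j}(y)$, where the convolutions are over positive gaps. By \eqref{eq:u},
\[
1-\sigma^2\sum_{t\le y}u(t)^2=N^{-\eps}+\sigma^2\sum_{y<t\le N}u(t)^2\ge c(1+y)^{-\eps}.
\]
Summing a geometric series gives
\begin{equation}\label{eq:G}
\sum_{t\le y}G(t)\le C(1+y)^\eps,\qquad\sum_{t\le N}G(t)\le N^\eps.
\end{equation}

Expand $L_U(N)^3$ over triples of sets $(I_1,I_2,I_3)$. A triple contributes only if every time in its union belongs to two or three of the sets. Read these times in increasing order. In absolute value, each time contributes $\sigma^2$ or $\mu$. Each set containing it contributes, in addition, $u$ of the gap to that set's previous element, or $\pi$ if there is none.

After each time, designate a pair of sets that contain it, choosing $(I_1,I_2)$ if all three do. Let the \emph{lag} $x\in\{0,\dots,N\}$ be the distance back to the latest element of the remaining set, with $x=N$ if that set is still empty. If the next element of the remaining set comes $z$ steps later, its factor is at most $2(x+z)^{-a}$. This also holds for an empty set, because $\pi\le2(2N)^{-a}$.

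Any continuation begins with a run of times that belong to the designated pair only. Runs of duration $y\ge0$ have total weight $G(y)$. The configuration then ends, or after a further gap $t\ge1$ it has a time that belongs to the remaining set. That time belongs either to one member of the pair, which gives the new lag $t$, or to both, which gives the new lag $0$. By \eqref{eq:G}, the total weight of continuations from lag $x$ is at most $N^\eps\sum_{j\ge0}(\mathcal K^j1)(x)$, where
\[
(\mathcal KF)(x)=\sum_{y=0}^NG(y)\sum_{t=1}^N2(x+y+t)^{-a}\big[2\sigma^2u(t)F(t)+\mu u(t)^2F(0)\big].
\]
We test this operator on $\varphi(x)=((1+N)/(1+x))^{1/4}\ge1$. Splitting the first sum below at $t=1+z$, and using $a\ge\eps+1/4$ in the second, we get
\[
\sum_{t\ge1}t^{-a-1/4}(z+t)^{-a}\le C(1+z)^{-\eps-1/4},\qquad
\sum_{t=1}^Nu(t)^2(z+t)^{-a}\le\Omega(1+z)^{-\eps-1/4}.
\]
Splitting $1+x+y$ into dyadic ranges and using \eqref{eq:G} gives
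\[
\sum_{y=0}^NG(y)(1+x+y)^{-\eps-1/4}\le C(1+x)^{-1/4}.
\]
Hence $\mathcal K\varphi\le C(\sigma^2+\mu\Omega)\varphi\le C\eps^{1/4}\varphi\le\varphi/2$ for small $\eps$. Continuations from lag $x$ therefore weigh at most $2N^\eps\varphi(x)$. Summing over the first time and its type,
\[
\E L_U(N)^3\le1+2N^\eps\big[3N\pi^2\sigma^2\varphi(N)+N\pi^3\mu\varphi(0)\big]=1+6\sigma^2+2\mu\pi(1+N)^{1/4}\le2.\qedhere
\]
\end{proof}

\subsection{The Luckiest Gambler}\label{app:lucky}

Put $q=1/(4N^2)$. All bits are redrawn together with probability $2/N$, and every level has stationary probability at least $1/(4N)$. So every stationary probability and every transition probability of the level chain is at least $q$. If the top bit is zero, it stays zero for $N-1$ more steps with probability at least $(1-2/N)^{N-1}\ge q$. Consequently,
\begin{equation}\label{eq:idle}
\text{from any level, the next $N$ rounds are all inactive with probability at least }q^2.
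\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lucky}]
Divide the rounds into $R$ blocks of length $N$. Write $L_U=L_U(RN)$, and let $W_{U,j}$ be the capital $L_U(N)$ computed from block $j$ alone. Let $\P_U$ have density $L_U$ with respect to $\P$. Since $\tau$ is stationary, block $j$ has marginal density $W_{U,j}$ under $\P_U$.

\emph{Each gambler wins under its own law.} For $W=W_{U,j}$, Lemma~\ref{lem:moments}(a) and Cauchy--Schwarz give
\[
\P_U(W>1)-\P(W>1)=\tfrac12\E|W-1|\ge\frac{(\Var W)^2}{2\,\E|W-1|^3}\ge2\gamma,
\]
where $\gamma>0$ depends only on $\eps$. Let $F_U$ be the event that the fraction of blocks with $W_{U,j}>1$ is at least $\P(W>1)+\gamma$. This fraction lies in $[0,1]$, so $\P_U(F_U)\ge\gamma$. Hoeffding's inequality gives $\P(F_U)\le e^{-2\gamma^2R}$, and hence $\P_U(F_U,\ L_U<e^{\gamma^2R})\le e^{-\gamma^2R}$. Also $\P_U(W>n^2)\le\E W^2/n^2\le2/n^2$. For large $n$, the event
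\[
E_U=\{L_U\ge e^{\gamma^2R}\text{ and }W_{U,j}\le n^2\text{ for all }j\}
\]
therefore has $\P_U(E_U)\ge\gamma/2$.

\emph{Second moment.} Let $Z=|\U|^{-1}\sum_UL_U1_{E_U}$ and $E=\bigcup_UE_U$. Then $\E Z\ge\gamma/2$. Lemma~\ref{lem:moments}(b,c) gives $\E Z^2\le1+\exp(2R/\log^3n)$. As $R\ge\log^4n$,
\[
\P(E)\ge(\E Z)^2/\E Z^2\ge\exp(-3R/\log^3n).
\]

\emph{Concentration.} Let $\rho$ be the least number of blocks that must be altered to bring the sample into $E$. The bounded-differences inequality \cite{mcd} gives $\P(E)\,\P(\rho\ge t)\le e^{-t^2/(2R)}$. With $t=R/\log^{5/4}n$, we get $\P(\rho\ge t)\le n^{-4}$ for large $n$.

It remains to bound the effect of altering block $j$. Fix the levels just before and just after the block, extending the level chain by one step at each end if necessary. By the lower bound on stationary probabilities, the total weight of the level paths through the old block is at most $W_{U,j}/q$. Through the new block, the inactive paths alone weigh at least $q^3$, by \eqref{eq:idle}. Starting from a sample in $E_U$, each altered block therefore multiplies $L_U$ by at least $q^4/n^2\ge n^{-11}$. On $\{\rho<t\}$, some $U$ thus has
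\[
\log L_U\ge\gamma^2R-11t\log n\ge\gamma^2R/2.\qedhere
\]
\end{proof}

\subsection{Reduction to a Gambler}\label{app:realize}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
By \eqref{eq:gap}, given the earlier slots and the first hidden state of slot $t$, the law of $Y_t$ is at most $1+n^{-2}$ times its stationary law. As $(1+n^{-2})^n\le2$, this proves the second claim. It also shows that
\[
\chi(z):=\E[1+U(Y_t)\mid\text{the slot starts in state }z]\in(0,1+n^{-2}].
\]

The fitted model carries a copy of the source state and the position within the slot. Between slots, the source state moves according to $Q^*$ and the level makes one step. In an inactive slot, the model keeps its level and imitates the source. This takes $|\Z|Jm$ states.

In an active slot that starts from $z$, the model draws a pattern $\omega$ and a source path with probability
\[
\chi(z)^{-1}\,v_\omega\,P^*(\text{path}\mid z)\prod_{i=1}^{2b}\int g^*_{z_i}h_{\omega_i},
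\]
where $z_i$ is the state at the position of $Y^i$. It emits $Y^i$ from the normalization of $g^*_{z_i}h_{\omega_i}$, and emits the other letters as the source would.

During the $r$ positions that end at $Y^i$, let the model record $(\omega_1,\dots,\omega_i)$ if $i\le b$, and $(\omega_i,\dots,\omega_{2b})$ if $i>b$. The whole of $\omega$ is visible on the transition from $i=b$ to $i=b+1$, where we place the factor $v_\omega$. The displayed probability is then a product of edge weights along a path in a layered graph. Any such law is Markov from layer to layer. The graph has at most $|\Z|(\Gamma+4r2^b)$ nodes, so the whole model is an HMM with at most $k$ states.

At most $N$ slots remain after slot $RN$, counting an incomplete one. Keep only the level paths that are inactive on these. By \eqref{eq:bet} and \eqref{eq:idle}, the likelihood of the model is at least
\[
q^2(1+n^{-2})^{-n}\,p^*(X_1^n)\,L_U(RN).\qedhere
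\]
\end{proof}

\subsection{Tightness of the Coding Bound}\label{app:overfit}

\begin{proof}[Proof of Theorem~\ref{thm:overfit} and of the bounds on $\Lambda_k(n)$ in Theorem~\ref{thm:coin}]
The upper bounds follow from Lemma~\ref{lem:coding}(a). For the lower bounds, we specify $h_0,h_1,r$ and $\eps$ below in terms of the source. Let $s=2^b$ be the largest power of two with $4r|\Z|s\le k/2$. Let $N$ be the least power of two with
\[
R=\lfloor n/(mN)\rfloor\le\eps s^2(\log N)/100.
\]
Then $s\asymp k$, $m\asymp\log n$, $R\asymp k^2\log N$ and $N\log N\asymp n/(k^2\log n)$. Suppose that $C\log^2n\le k\le\sqrt n/\log^Cn$ with $C$ large. Then $\log N\asymp\log(n/k^2)$, and the numerical hypotheses of Lemmas~\ref{lem:lucky} and \ref{lem:realize} hold.

It suffices to find $N^{\eps s^2/50}\ge e^{2R}$ pairwise separated critical bets. The two lemmas then give $\Lambda_k(n)\ge cR-C\log n\ge c'k^2\log(n/k^2)$, except with probability $2n^{-4}$. A union bound over $k$ and Borel--Cantelli complete the proof.

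\emph{The fair coin.} Name the two letters $0$ and $1$. Take $\eps=\eps_0$, $r=1$ and $h_j=1_{\{j\}}$. Then $Y$ is uniform on $s^2$ points, and every mean-zero $U\ge-1$ is a bet. Group the points into $l=s^2/4$ quadruples. On the $i$th quadruple, let $U$ take the values
\[
\sqrt2\,\sigma\,(\cos\vartheta_i,\ -\cos\vartheta_i,\ \sin\vartheta_i,\ -\sin\vartheta_i).
\]
This function is critical, and $\E UU'=\sigma^2l^{-1}\sum_i\cos(\vartheta_i-\vartheta_i')$. Take the angles from $\{1/K,2/K,\dots,1\}$, where $K=\lfloor N^{\eps/5}\rfloor$. A greedy choice gives at least $K^l/(2^lK^{l/2})\ge N^{\eps s^2/50}$ angle vectors, any two of which differ in at least half their coordinates. For large $N$, their correlations lie in $[0,1-1/(6K^2)]\subset[0,1-N^{-\eps/2}]$.

\emph{A general source.} Take $h_0=1$ and $h_1=h$. In case (F), let $h$ be positive and injective. In case (E), let $h=\exp(\eta\mathsf T_1)$, where $\eta>0$ is so small that the ball of radius $3\eta$ around each source parameter lies in $\Phi$. By Assumption~\ref{ass}, $h(X_1)$ is not constant and has a finite third moment. Take $r$ even and such that $(Q^*)^{r/2}$ is positive.

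Put $e_\omega=\prod_ih(Y^i)^{\omega_i}$. Condition on the hidden states at distance $r/2$ on both sides of each $Y^i$. The $Y^i$ become independent. Each has one of finitely many laws, and each of these laws mixes all the $g_z^*$ with positive weights. The conditional Gram matrix of $(e_\omega)$ is therefore a tensor product of $2b$ positive definite $2\times2$ matrices from a finite list. It follows that, for a constant $B$, the functions $f_\omega=e_\omega/\E e_\omega-1$, $\omega\ne0$, satisfy
\begin{equation}\label{eq:gram}
\Big\|\sum_{\omega\ne0}y_\omega f_\omega\Big\|_{L^2}\ge s^{-B}|y|_2,\qquad\|f_\omega\|_{L^3}\le s^B.
\end{equation}
Moreover, $\sum y_\omega f_\omega$ is a bet whenever $y\ge0$ and $\sum y_\omega\le1$.

Let $\circ=(1,0,\dots,0)$. The law of $f_\circ$ does not depend on $n$ or $k$. Fix $y_\circ=1$, and let the other $s^2-2$ coordinates range over a grid in $[0,s^{-B-3}]$ of mesh $s^{-B-3}N^{-\eps/8}$. This gives at least $N^{\eps s^2/50}$ vectors $y$. Put
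\[
U_y=\sigma\lambda_y\sum_{\omega\ne0}y_\omega f_\omega,\qquad\lambda_y=\Big\|\sum_{\omega\ne0}y_\omega f_\omega\Big\|_{L^2}^{-1}.
\]
The sum is within $1/s$ of $f_\circ$ in $L^3$. Hence $\lambda_y\asymp1$, $|\E U_y^3|\le C\sigma^3$ and $\E U_yU_{y'}\ge0$, with constants independent of $\eps$. Since $\sigma^2\asymp\eps$, a small enough $\eps$ makes every $U_y$ a critical bet.

Finally, $y_\circ=y'_\circ=1$ and the remaining coordinates have norm at most one, so $\lambda_y|y-y'|_2\le2|\lambda_yy-\lambda_{y'}y'|_2$. For $y\ne y'$, \eqref{eq:gram} now gives
\[
1-\frac{\E U_yU_{y'}}{\sigma^2}=\frac{\|U_y-U_{y'}\|_{L^2}^2}{2\sigma^2}\ge c\,s^{-4B-6}N^{-\eps/4}.
\]
This is at least $N^{-\eps/2}$ when $k\le n^c$ with $c$ small, because then $N\ge\sqrt n$.
\end{proof}

\subsection{The Minimal Penalty}\label{app:penalty}

\begin{proof}[Proof of Theorem~\ref{thm:penalty} and of the last claim of Theorem~\ref{thm:coin}]
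We start with (iii). Let $c$ be as in Theorem~\ref{thm:overfit} and put $k=\lfloor n^c\rfloor$. For large $n$ we have $D_k\le2k^2$. If $w_n\le(c/4)\log n$, then
\[
\tfrac c2k^2\log n\le\Lambda_k(n)-D_kw_n\le\Lambda_{\hat k_n}(n)\le C\hat k_n^2\log n,
\]
where the last step is Lemma~\ref{lem:coding}(a). This proves (iii) with a smaller $c$. For the fair coin, the same argument with $k=\lfloor n^{1/2-\eta}\rfloor$, for each small $\eta>0$, proves the last claim of Theorem~\ref{thm:coin}.

By Lemma~\ref{lem:coding}(b) and $\Lambda_{k^*}(n)\ge0$, every $w_n=o(n)$ gives $\hat k_n\ge k^*$ eventually. Now let $w_n=c\log n$ with $c>1/2$. By Lemma~\ref{lem:coding}(a), there is a constant $k_0$ such that, eventually,
\[
\Lambda_k(n)<(D_k-D_{k^*})w_n\qquad\text{for all }k\ge k_0.
\]
Lemma~\ref{lem:fixed} gives the same inequality for $k^*<k<k_0$. So this penalty is strongly consistent.

Let $c_\star$ be the infimum of the constants $c$ for which $c\log n$ is strongly consistent. We have shown that $0<c_\star\le1/2$. The estimator is nonincreasing in $w_n$, and it eventually does not underestimate. Parts (i) and (ii) follow.
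\end{proof}

\section{Fixed Orders}\label{app:fixed}

This appendix proves Lemma~\ref{lem:fixed}. Apart from $M_\theta$ and $\Theta_n$, its notation is local. Constants may depend on $k$, but never on $n$, $\theta$, the sample or the time window. We take $n$ large and write $L=\log n$ and $T=\lceil L^2\rceil$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$.

The proof borrows three ideas. Collisions between paths reduce the effective number of states, as in the coin problem \cite{bv}. An inhomogeneous chain separates into lanes, as in \cite{blackwell}. A product of nearly rank-one matrices factorizes, as in the avalanche principle \cite{gs}. We prove the forms that we need.

\subsection{Time scales}

For $1\le r\le k$, let $\Psi^r_\theta(s,t)$ be the matrix, indexed by ordered $r$-tuples of distinct states, that sums the $M_\theta$-weights of $r$-tuples of paths that never meet. It is the product of its one-step versions. Call a positive matrix \emph{balanced} if its entries are within a factor $n^{O(1)}$ of each other. A product of positive matrices is balanced as soon as its first and last factors are. Under \eqref{eq:grid}, all $M_\theta(s,t)$ and $\Psi_\theta^r(s,t)$ with $\theta\in\Theta_n$ and $s<t$ are therefore balanced. Define
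\begin{align*}
f_1(s,t)&=\log p^*(X_{s+1}^t)-\log\|M_\theta(s,t)\|,\\
f_r(s,t)&=r\log\|M_\theta(s,t)\|-\log\|\Psi^r_\theta(s,t)\|\qquad(2\le r\le k).
\end{align*}
Except with probability $2n^{-2}$, \eqref{eq:grid} holds and each $f=f_r$ satisfies, for all $\theta\in\Theta_n$ and all windows in $[0,n]$,
\begin{equation}\label{eq:add}
f(s,t)\ge-L^2,\qquad f(t-1,t)\le L^2,\qquad|f(s,u)-f(s,t)-f(t,u)|\le L^2.
\end{equation}
For $r\ge2$, this follows from $f_r\ge0$ and balance. For $r=1$, we also use $p^*(vw)\le Cp^*(v)p^*(w)$ for words $v,w$. The remaining inequalities follow from Markov's inequality and a union bound, since $\|M_\theta\|/p^*$ and $p^*(v)p^*(w)/p^*(vw)$ have means at most $k$ and $1$.

\begin{lemma}[Time scales]\label{lem:scales}
Each $\theta\in\Theta_n$ has deterministic powers of two $m_1,\dots,m_k\le n^2$ with the following property. Except with probability $3n^{-2}$, \eqref{eq:grid} and \eqref{eq:add} hold, and for all $\theta$, $r$ and windows,
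\begin{equation}\label{eq:scales}
f_r(s,t)\le L^9\ \text{ if }t-s\le m_r,\qquad f_r(s,t)\ge L^2\ \text{ if }t-s\ge m_r.
\end{equation}
\end{lemma}
\begin{proof}
Call a word \emph{costly} if some subword has $f_r\ge6L^2$. By \eqref{eq:add}, a costly window has $f_r\ge L^2$. Let $l\in\{0,\dots,n\}$ be the largest integer with $P^*(X_1^l\text{ is costly})\le\frac12\min_z\nu^*_z$. Let $m_r$ be the least power of two that is at least $L^3(l+1)$.

From any hidden state, a window of length at most $l$ is costly with probability at most $1/2$. Parse such a window greedily into shortest costly words and a remainder. By the strong Markov property, there are at most $L^3$ such words, except with probability $2^{-L^3}$. Each part has $f_r\le8L^2$, so the window has $f_r\le CL^5$. A window of length at most $m_r$ consists of $O(L^3)$ such windows or single letters. This gives the first bound.

The second bound is vacuous if $l=n$. Otherwise, by maximality and irreducibility, a window of length $l+1+|\Z|$ is costly with probability at least $c$ from every hidden state. A window of length $m_r$ is thus costly except with probability $e^{-cL^3}$. A union bound finishes the proof.
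\end{proof}

We call a sample \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:scales}.

\subsection{Two facts about polynomials}

Use as coordinates of $\theta$ the numbers $\log Q_{ij}$, together with $\log g_i(x)$ in case (F), or $\phi_i$ and $\psi(\phi_i)$ in case (E). Then $\Theta_n\subset\mathbb R^D$ for a fixed $D$, and $\log M_\theta(t-1,t)_{ij}$ is linear in $\theta$. A function on $S\subset\Theta_n$ is \emph{simple} if it differs negligibly on $S$ from a polynomial of degree at most $L^C$. A signed sum of $n^{O(1)}$ simple functions is simple. The \emph{oscillation} of a function is its maximum minus its minimum.

\begin{lemma}[Log-sums and subdivision]\label{lem:poly}
\leavevmode
\begin{itemize}
\item[(a)] If the functions $F_\omega$ are uniformly simple, with oscillation at most $\eta\le1/8$, then $\log\sum_\omega e^{F_\omega}$ is simple, with oscillation at most $\eta$.
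\item[(b)] Let $\Delta\ge1$ and $\eta\in(0,1)$. Every finite $S\subset\mathbb R^D$ splits into at most $(2\Delta/\eta)^C$ cells, on each of which every polynomial of degree at most $\Delta$ has at most $\eta$ times its oscillation on $S$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The oscillation bound is clear. Replace each $F_\omega$ by its polynomial, fix $\theta_0\in S$, and put $y_\omega=F_\omega(\theta)-F_\omega(\theta_0)\in[-\frac14,\frac14]$. Up to a constant, our function is the value at $z=1$ of $\log\sum_\omega\lambda_\omega e^{zy_\omega}$, for a probability vector $\lambda$. On the complex disc $|z|\le2$, the sum is within $2/3$ of $1$. Its logarithm is therefore holomorphic and bounded, and truncating the Taylor series at order $T$ costs $O(2^{-T})$. The $j$th coefficient is a polynomial of degree $j$ in $y$.

(b) The polynomials restricted to $S$ form a space of dimension $K\le(\Delta+1)^D$. Choose $\theta_1,\dots,\theta_K\in S$ that maximize the absolute evaluation determinant. By Cramer's rule, every polynomial satisfies $F=\sum_jF(\theta_j)\ell_j$ on $S$, for fixed polynomials $\ell_j$ with $|\ell_j|\le1$ on $S$. Cut the range of each $\ell_j$ into intervals of length at most $\eta/K$, at thresholds that it does not attain. Subtracting a constant from $F$ shows that the resulting cells have the required property. They are sign patterns of $O(K^2/\eta)$ polynomials. By Warren's theorem \cite{warren}, $l\ge D$ polynomials of degree at most $\Delta$ have at most $(4e\Delta l/D)^D$ patterns of nonzero signs.
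\end{proof}

\subsection{From one time scale to the next}

Call $S\subset\Theta_n$ \emph{$m$-regular} if, for every good sample and every window with $1\le t-s\le m$, each $\log M_\theta(s,t)_{ij}$ is simple on $S$ with oscillation at most $L^{-3}$. Put $m_{k+1}=1$.

\begin{lemma}[Changing scale]\label{lem:step}
Let $S$ be $m$-regular, and let all its members have the same time scales. Suppose that $m_{r+1}\le m<m'\le\min(m_1,m_r)$ for some $r\le k$. Then $S$ splits into at most $L^C$ sets that are $m'$-regular.
\end{lemma}

\begin{proof}
Split $S$ by Lemma~\ref{lem:poly}(b), with $\eta=L^{-30}$ and a degree $L^C$ that bounds the degrees of the simple functions on $S$ used below. Any of these functions with oscillation $O(L^9)$ on $S$ then has oscillation at most $L^{-20}$ on each cell. The partition does not depend on the sample. Fix a cell $S'$, a point $\theta_0\in S'$, a good sample, and a window $(s,t]$ of length at most $m'$.

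\emph{Step 1: the posterior chain.} Put $y_u=M_{\theta_0}(u,t)\mathbf 1$ and
\[
A_\theta(u,v)=\diag(y_u)^{-1}M_\theta(u,v)\diag(y_v).
\]
These matrices are balanced, and their log-entries differ from those of $M_\theta$ by constants. The matrices $A_{\theta_0}$ are stochastic. All probabilities below refer to the inhomogeneous chain that they define.

Let $\rho^r_\theta(u,v)$ be the total $A_\theta$-weight of $r$-tuples of paths that never meet during $[u,v]$, maximized over the starting tuple. Balance, \eqref{eq:add} and \eqref{eq:scales} give
\begin{equation}\label{eq:alive}
\|A_\theta(u,v)\|\le e^{CL^9},\qquad\rho_\theta^r(u,v)\ge e^{-CL^9}\qquad(\theta\in S).
\end{equation}
They also show that $\rho^{r+1}_{\theta_0}(u,u+m)$ is negligible. (It is zero if $r=k$.)

Set $\alpha=k^{-k}/2$ and $\delta=\alpha^{k+1}/(4k^2)$. Starting from $u=s$, take the largest $v\le t$ with $\rho^r_{\theta_0}(u,v)\ge1-\delta$, and restart from $v+1$. Since $\rho^r_{\theta_0}$ is submultiplicative, \eqref{eq:alive} allows only $O(L^9)$ restarts. Thus $(s,t]$ splits into $O(L^9)$ pieces of two kinds. A \emph{short} piece has length at most $m$. A \emph{calm} piece has length divisible by $m$ and satisfies $\rho^r_{\theta_0}\ge1-\delta$. In Steps 2--4 we fix a calm piece and measure time in blocks of length $m$.

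\emph{Step 2: markers.} Run $r$ independent copies of the chain from the maximizing tuple. Let the \emph{marker} $\gamma_a(j)$ be a most likely state of copy $a$ at block time $j$. At any given block time, all copies are at their markers with probability at least $2\alpha>\delta$. In particular, the markers are distinct. We claim that
\begin{equation}\label{eq:doeblin}
\text{from every state, one block leads to some marker with probability at least }\alpha.
\end{equation}
Start an extra copy from the given state, and let it follow the first original copy that it meets. The originals meet each other with probability at most $\delta$, and $\rho_{\theta_0}^{r+1}$ is negligible. So the extra copy joins an original within the block, except with probability $2\delta$. It ends at a marker with probability at least $2\alpha-2\delta\ge\alpha$.

An \emph{accident} at a block time is a meeting of two copies, or a visit of one copy to another's marker. At the first such visit by a given copy, the owner of the marker is there with probability at least $1/k$. So the probability of any accident is at most $\delta+rk\delta\le2k^2\delta$.

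Let $\beta(u,v)$ be the probability of an accident in $(u,v]$ when the copies start from their markers at time $u$. The original copies reach their markers at time $u$ without accident with probability at least $\alpha$. Considering the first accident, we get, for any disjoint intervals,
\begin{equation}\label{eq:accidents}
\sum_i\beta(u_i,v_i)\le2k^2\delta/\alpha=\alpha^k/2\le1/4.
\end{equation}
By \eqref{eq:doeblin} and \eqref{eq:accidents}, copies that start from their markers at time $u$ are at their own markers at time $v$, without accident, with probability at least $\alpha^k/2$.

\emph{Step 3: lanes are simple.} For $1\le a\le r$, delete from each block matrix of $A_\theta$ the rows and columns of all markers other than $\gamma_a$. Call the result \emph{lane $a$}, and write $K^a(u,v)$ for its product over $(u,v]$. Define also $K^0$, indexed by $r$-element sets of states, whose block entries are the permanents of the $r\times r$ submatrices of $A_\theta$. It sums over tuples of block paths that never meet, and its marker is the set $\{\gamma_1,\dots,\gamma_r\}$. We use the index $*$ for the marker of $K^a$.

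Under $\theta_0$, each block of $K^a$, $0\le a\le r$, is substochastic. By \eqref{eq:doeblin}, each row has mass at most $1-\alpha^k$ off the marker. So, for any two rows, the absolute $2\times2$ minors sum to at most $1-\alpha^{2k}$. Over at most $4T$ blocks, replacing $\theta_0$ by $\theta\in S$ changes the weight of any tuple of at most $2k$ paths by a factor of at most $2$.

Let $B=K^a(u,v)$ with $T\le v-u\le2T$, at any $\theta\in S$. By Cauchy--Binet, its $2\times2$ minors are negligible. By Step 2, $B_{**}\ge\alpha^k/4$, so all its entries are at least $n^{-C}$. Hence $B_{ij}=B_{i*}B_{*j}/B_{**}$ up to a negligible relative error. When $v-u>4T$, write $K^a(u,v)=B_1\cdots B_l$ with such factors. Then, up to a negligible error,
\begin{equation}\label{eq:avalanche}
\log K^a(u,v)_{ij}=\log(B_1B_2)_{i*}+\sum_{e=2}^{l-2}\log(B_eB_{e+1})_{**}+\log(B_{l-1}B_l)_{*j}-\sum_{e=2}^{l-1}\log(B_e)_{**}.
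\end{equation}
A log-entry of a lane over at most $4T$ blocks is simple on $S$, by Lemma~\ref{lem:poly}(a) applied to the sum over block paths. By \eqref{eq:avalanche}, every log-entry of every lane is simple on $S$.

\emph{Step 4: lanes are bounded.} For $v-u\le4T$, both $K^0(u,v)_{**}$ and $\prod_{a\ge1}K^a(u,v)_{**}$ sum over tuples that start at the markers. Both include all accident-free tuples that end at their own markers, which weigh at least $\alpha^k/4$. Every other tuple in either sum has an accident, and these weigh at most $2\beta(u,v)$. So the two logarithms differ by at most $C\beta(u,v)$.

The intervals in \eqref{eq:avalanche} form three families of disjoint intervals. By \eqref{eq:accidents}, for all $u<v$ and $\theta\in S$,
\[
\sum_{a\ge1}\log K^a(u,v)_{**}\ge\log K^0(u,v)_{**}-C\ge-CL^9.
\]
The last step uses balance, $\|K^0\|\ge\rho_\theta^r$ and \eqref{eq:alive}. Each term on the left is at most $CL^9$, again by \eqref{eq:alive}. Hence every log-entry of every lane is $O(L^9)$ in absolute value on $S$. Its oscillation on $S'$ is therefore at most $L^{-20}$.

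\emph{Step 5: summing over lane changes.} Label each time of a block path by the index of the latest marker visited, using label $1$ before the first visit. The \emph{itinerary} of the path records the transitions at which the label changes, with their times and endpoints. Fix the two ends of the calm piece. The total weight of the paths with a given itinerary of $j$ changes is a product of $j$ block entries and at most $j+1$ lane entries. For $j\le T$, its logarithm is simple on $S'$. For every $j$, the oscillation of this logarithm on $S'$ is at most $(2j+1)L^{-20}$.

After a change, the path is at a marker. By \eqref{eq:accidents}, at least $j$ changes occur with probability at most $4^{1-j}$ under $\theta_0$. So the itineraries with $j>T$ have negligible total weight throughout $S'$. The others weigh at least $n^{-C}$, because $A_{\theta_0}$ is stochastic and balanced. By Lemma~\ref{lem:poly}(a), each log-entry of a calm piece is simple on $S'$, with oscillation $O(L^{-18})$.

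The same holds for short pieces, by $m$-regularity and the choice of the partition. A final application of Lemma~\ref{lem:poly}(a) multiplies the $O(L^9)$ pieces together. The log-entries of $M_\theta(s,t)$ are thus simple on $S'$, with oscillation $O(L^{-9})\le L^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Split $\Theta_n$ into $O(L^k)$ classes according to the time scales. The one-step log-entries are linear, with oscillation $O(L)$. So Lemma~\ref{lem:poly}(b) splits each class into at most $L^C$ sets that are $1$-regular.

Put $b_r=\min(m_1,\max(m_r,\dots,m_{k+1}))$, so that $b_{k+1}=1$ and $b_1=m_1$. Whenever $b_r>b_{r+1}$, Lemma~\ref{lem:step} applies with $m=b_{r+1}$ and $m'=b_r$. After at most $k$ applications, we have a deterministic partition of $\Theta_n$ into at most $L^C$ cells, each of which is $m_1$-regular.

Choose a point $\theta_S$ in each cell $S$. Take a good sample, $t\le n$ and $\theta\in S$. If $t\le m_1$, then $\|M_\theta(0,t)\|\le2\|M_{\theta_S}(0,t)\|$. Otherwise, $\|M_\theta(0,t)\|\le p^*(X_1^t)$ by \eqref{eq:scales}. With \eqref{eq:grid}, this gives
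\[
\frac{\hat p_k(X_1^t)}{p^*(X_1^t)}\le C\Big(1+\sum_S\frac{\mathbf 1^\top M_{\theta_S}(0,t)\mathbf 1}{p^*(X_1^t)}\Big)\qquad(t\le n).
\]
The right-hand side is a nonnegative supermartingale in $t$, with initial value at most $L^C$. By the maximal inequality,
\[
P^*\Big(\max_{t\le n}\Lambda_k(t)>(C+2)\log L\Big)\le L^{-2}+3n^{-2}.
\]
These probabilities are summable along $n=2^j$, and Borel--Cantelli completes the proof.
\end{proof}

\end{document}
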